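\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\home}{\operatorname{home}}

\title{Crossing Tours in Undirected Planar Layouts:\\
Picker Routing and Subset TSP in Time $2^{O(\sqrt{k})}+n^{O(1)}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An order picker needs a shortest closed route through a given set of storage
locations. The classical dynamic programs take time exponential in the number
of cross-aisles, and excluding double traversals from one- and two-block
layouts accelerates them by a constant factor. We prove that in every
undirected planar layout with $n$ vertices, a shortest route through $k$
locations can be found deterministically in time $2^{O(\sqrt k)}+n^{O(1)}$.
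When the picks lie in subaisles, $k$ may be replaced by the number of
non-empty subaisles. This removes the logarithmic factor from the exponent in
the $2^{O(\sqrt k\log k)}n^{O(1)}$ bound for Subset TSP in undirected planar
graphs. An exponent of $o(\sqrt k)$ would refute the Exponential Time
Hypothesis, even for rectangular warehouses. The proof shows that two locally
optimal tours cannot cross often, and uses this to list in advance
$2^{O(\sqrt k)}$ states from which a shortest route can be assembled. The
constant in the exponent is large, so the result is theoretical.
\end{abstract}

\section{Introduction}

In picker routing, a worker leaves a depot, collects a list of items and
returns, and the distance walked is to be minimized. Ratliff and
Rosenthal~\cite{RR} solved the single-block case by dynamic programming. Their
method was extended to two blocks~\cite{RK} and then to $h$ cross-aisles, with
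$O(7^h)$ states~\cite{CC,PCC}. For unbounded $h$ the problem is strongly
NP-hard~\cite{PAC}. Recent papers simplify these algorithms by showing that
certain configurations are never needed. Revenant et al.~\cite{RCC} excluded
double traversals from single-block layouts. Dunn et al.\ excluded connecting
double traversals from all rectangular layouts~\cite{D1}, and all double
traversals from boundary subaisles when at least two aisles are
non-empty~\cite{D2}. For one and two blocks this saves a constant
factor~\cite{D3}.

Behind these results lies a broader question: how few partial tours must an
exact algorithm consider when the number of blocks is unrestricted? In terms
of the number $k$ of locations to be visited, the best answer we know of is
$2^{O(\sqrt k\log k)}$. It was obtained for all undirected planar graphs by
Klein and Marx~\cite{KM} and extended by Marx, Pilipczuk and
Pilipczuk~\cite{MPP}. The Exponential Time Hypothesis (ETH) rules out only
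$2^{o(\sqrt k)}$. The gap has been closed when every vertex must be
visited~\cite{DPBF}, and for points in the Euclidean plane~\cite{BBKK}. The
Euclidean proof uses the fact that few long edges of an optimal tour pass
through any one area. Warehouse distances lack this property. If one item lies
halfway along each of many long aisles, then every step of the tour is about
as long as the whole warehouse.

This paper closes the gap for every undirected planar layout. We give a
deterministic algorithm with running time $2^{O(\sqrt k)}+n^{O(1)}$, where $n$
is the number of vertices of the layout. It applies to rectangular warehouses
with any number of blocks, and equally to fishbone and other single-level
designs with two-way aisles. In a warehouse, $k$ can be replaced by the number
of non-empty subaisles. To our knowledge, such a bound was not known even for
rectangular layouts.

The logarithm in the earlier bound is the price of naming each of the
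$O(\sqrt k)$ places at which a partial tour is cut. We compute a clustering of
the locations in which most steps of an optimal tour are local, so that each
place can be named from the previous one with few bits. The clustering comes
from an exchange of the sides of a rectangle. Dunn et al.~\cite{D1,D2} make
such an exchange within one tour. We make it between two tours, an idea due to
Klein and Marx~\cite{KM}, who compare an optimal tour with one locally optimal
tour. The new step is to compare all small locally optimal fragments at once,
which gives information about the optimal tour before it is known.

\section{Prerequisites}

A \emph{layout} is a connected undirected planar graph $G$ with $n$ vertices
and positive edge lengths. The depot and the pick locations form a set $K$ of
$k$ vertices, called \emph{terminals}. A \emph{tour} is a closed walk that
visits $K$, and finding a shortest one is known as Subset TSP or Steiner TSP.
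We assume $k\ge3$. Adding or comparing lengths counts as one operation. All
drawings are on the sphere, logarithms have base two, and the constants in
$O(\cdot)$ are absolute. The bound to be improved is the following.

\begin{thm}[Klein and Marx~\cite{KM}; Marx et al.~\cite{MPP}]
\label{thm:old}
A shortest tour can be found in time $2^{O(\sqrt k\log k)}n^{O(1)}$.
\end{thm}

We do not use Theorem~\ref{thm:old}. Instead we need three supporting lemmas.
The first replaces the overlapping shortest paths of $G$ by curves that behave
like straight segments.

Suppose that an arc, called a \emph{leg}, is drawn between every two
terminals. We require that no leg passes through a third terminal, that away
from terminals legs meet only in finitely many proper crossings, and that no
three legs share a crossing. Let $H$ be the plane graph whose vertices are the
terminals and crossings, and whose edges are the pieces of legs between them.
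If the edges of $H$ have lengths, $\ell(uv)$ denotes the length of the leg $uv$.

\begin{lem}
\label{lem:draw}
In time $n^{O(1)}$ one can compute such a drawing, and positive lengths on the
edges of $H$, with the following properties.
\begin{enumerate}
\item[(a)] A Hamiltonian cycle on $K$ of minimum $\ell$-length visits the
terminals in the order of a shortest tour of $G$.
\item[(b)] Consider a walk in $H$ between distinct terminals $u$ and $v$ that
has no terminal as an inner vertex. Unless it is the leg $uv$, it is strictly
longer than $\ell(uv)$.
\item[(c)] Two legs have at most one common point, and no two legs of a
minimum Hamiltonian cycle cross.
\end{enumerate}
\end{lem}

\begin{proof}
Thicken the vertices of $G$ into discs and its edges into strips, and place
each terminal inside its disc. Legs will run through strips from end to end
and cross only inside discs. The \emph{$G$-length} of such a curve is the
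total length of the strips it runs through. Initially, draw each leg along a
shortest path of $G$, using straight segments in general position inside the
discs. This gives $O(k^4n)$ crossings.

While some leg can be redrawn with the same $G$-length and fewer crossings,
redraw it. The other legs cut the discs and strips into faces, so the best
redrawing is found by a shortest path computation on these faces, minimizing
first $G$-length and then crossings. Each redrawing lowers the total number of
crossings, so the process takes polynomial time. Finally, give each edge of
$H$ its $G$-length plus $\varepsilon$, where $\varepsilon>0$ is a symbolic
infinitesimal. Then (a) holds.

For (b), it suffices to consider a path $Q$ other than the leg. Its $G$-length
is at least that of the leg, and we may assume equality. Let $Q$ have $q$
edges, and let it turn from one leg onto another $\tau\ge1$ times. Draw an arc
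closely alongside $Q$ that passes each turn on the inside of the corner and
changes sides at most once between consecutive turns. It crosses one leg at
each of the $q-1-\tau$ inner vertices where $Q$ goes straight, and makes at
most $\tau-1$ further crossings when changing sides. As the leg $uv$ cannot be
improved, it has at most $q-2$ crossings. It therefore has at most $q-1$ edges
and is shorter than $Q$.

If two legs had two common points, swapping the parts between these points
would preserve their total length, contrary to (b). Now orient a Hamiltonian
cycle and suppose that its legs $uv$ and $u'v'$ cross. Turning at the crossing
gives walks from $u$ to $u'$ and from $v$ to $v'$, so (b) yields
$\ell(uu')+\ell(vv')<\ell(uv)+\ell(u'v')$. Replacing $uv,u'v'$ by $uu',vv'$
then gives a shorter Hamiltonian cycle. This proves (c).
\end{proof}

By (c), the graph $H$ has $O(k^4)$ vertices. For the rest of the paper, $T$ is
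a fixed, oriented Hamiltonian cycle of minimum $\ell$-length. It is a simple
closed curve, and it is unknown to the algorithm.

A set of legs, each given a direction, is \emph{stable} if its tails are
distinct, its heads are distinct, and every two of its legs $uv$ and $u'v'$
satisfy
\begin{equation}
\label{eq:stable}
\ell(uv)+\ell(u'v')\le\ell(uu')+\ell(vv').
\end{equation}
This is the usual 2-opt condition, and every subset of $T$ is stable.

\begin{lem}
\label{lem:cross}
If $A$ and $B$ are stable sets of at most $t$ legs each, then $O(t^{5/3})$
pairs in $A\times B$ cross.
\end{lem}

\begin{proof}
Suppose that three legs $a_1,a_2,a_3\in A$ all cross the same $17$ legs of
$B$. Order these $17$ legs along $a_1$. Any sequence of $m^2+1$ distinct
numbers has a monotone subsequence of length $m+1$~\cite{ES}. Hence $a_2$
crosses five of them in monotone order, and $a_3$ crosses three of those five
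in monotone order. Two of $a_1,a_2,a_3$, say $a$ and $a'$, therefore cross
these three legs in the same order. Two of the three, say $b$ and $b'$, cross
$a$ and $a'$ in the same order. After renaming, $a$ and $a'$ meet $b$ before
$b'$, while $b$ and $b'$ meet $a$ before $a'$.

Exchange the middle parts as in Fig.~\ref{fig:exchange}. This joins the tails
of $a,a'$ through $b$ and their heads through $b'$. It also joins the tails of
$b,b'$ through $a$ and their heads through $a'$. The four new walks have total
length $\ell(a)+\ell(a')+\ell(b)+\ell(b')$. By Lemma~\ref{lem:draw}(b), each
is strictly longer than the leg between its ends. This contradicts the sum of
\eqref{eq:stable} for $a,a'$ and for $b,b'$.

We finish with the count of K\H{o}v\'ari, S\'os and Tur\'an~\cite{KST}. If
$b\in B$ crosses $c_b$ legs of $A$, then $\sum_b\binom{c_b}{3}\le16\binom t3$.
Thus $\sum_bc_b^3=O(t^3)$, and H\"older's inequality gives
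$\sum_bc_b=O(t^{5/3})$.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.9,thick]
\draw[->] (0,1) node[left]{$a$} -- (3,1);
\draw[->] (0,2) node[left]{$a'$} -- (3,2);
\draw[->,red] (1,0) node[below]{$b$} -- (1,3);
\draw[->,red] (2,0) node[below]{$b'$} -- (2,3);
\draw[->] (4,1.5) -- (5,1.5);
\begin{scope}[xshift=6cm,rounded corners=6pt]
\draw (0,1) -- (1,1) -- (1,2) -- (0,2);
\draw (3,1) -- (2,1) -- (2,2) -- (3,2);
\draw[red] (1,0) -- (1,1) -- (2,1) -- (2,0);
\draw[red] (1,3) -- (1,2) -- (2,2) -- (2,3);
\end{scope}
\end{tikzpicture}
\caption{The exchange in Lemma~\ref{lem:cross}. It preserves total length and
each new walk can be shortened, so the black pair and the red pair cannot both
be stable.}
\label{fig:exchange}
\end{figure}

A \emph{triangulation} is a connected loopless plane graph, possibly with
parallel edges, in which every face has three sides. Given a spanning tree,
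each remaining edge closes a \emph{fundamental cycle}. We use two standard
facts. First, the remaining edges form a spanning tree of the dual graph.
Second, for any set of marked vertices in a simple triangulation, some
fundamental cycle has at most two thirds of them strictly on each
side~\cite{LT}. The last lemma adapts the layering argument of Lipton and
Tarjan~\cite{LT}; separators with a bound of the same form appear in~\cite{Dj}.

\begin{lem}
\label{lem:tree}
Let a triangulation have positive integer vertex weights $w$, and put
$M=\lceil(\sum_vw(v)^2)^{1/2}\rceil$. In time polynomial in $M$ one can find a
spanning tree whose fundamental cycles all have weight at most $7M$.
\end{lem}

\begin{proof}
Fix a root $o$, and let $d(v)$ be the least weight of a path from $o$ to $v$,
counting both ends. Each $v\ne o$ has a neighbor, its \emph{parent}, with
$d$-value $d(v)-w(v)$, and no neighbor has a smaller value. For a positive
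integer $x$, let
\[
L_x=\{v: d(v)-w(v)<x\le d(v)\}.
\]
Each $v$ lies in $w(v)$ of these levels, so $\sum_xw(L_x)\le M^2$. Choose a
residue class modulo $M$ whose levels have total weight at most $M$. Let $X$
consist of these levels and $o$, so that $w(X)\le2M$.

Take a spanning tree of each component of the subgraph induced by $X$. Add the
parent edge of every vertex outside $X$. For each component not containing
$o$, add the parent edge of one of its vertices of least $d$-value. The result
is a spanning tree. On the tree path from a vertex $v$ to $o$, each parent
edge lowers $d$, and no component is left at a higher $d$-value than it was
entered. Hence the vertices $y\notin X$ on this path have disjoint intervals
$(d(y)-w(y),d(y)]$, all contained in $(0,d(v)]$.

Consider an edge $uv$ with $d(u)\le d(v)$, and note that $d(v)\le d(u)+M$. If
$d(u)\le2M$, the tree path from $u$ to $v$ has weight at most
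$w(X)+d(u)+d(v)\le7M$. Otherwise take $x$ in the chosen class with
$d(u)-M<x\le d(u)$, so that $x>d(o)$. Let $Y$ be the component containing $u$
and $v$ of the subgraph induced by $\{y:d(y)\ge x\}$. The complement of $Y$ is
connected, so the edges leaving $Y$ form a cycle in the dual. Consecutive
edges of that cycle lie on a common triangle, so their ends in $Y$ are equal
or adjacent. All these ends belong to $L_x$, and hence to a single component
of $X$. The tree paths from $u$ and from $v$ reach this component before they
leave $Y$. Until then, the intervals of their vertices outside $X$ lie in
$(x,d(v)]$, which has length at most $2M$. The tree path from $u$ to $v$
therefore has weight at most $w(X)+4M\le6M$.
\end{proof}

\section{Main Result}

\begin{thm}[Routing in undirected planar layouts]
\label{thm:main}
In an undirected planar graph with $n$ vertices and positive edge lengths, a
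shortest tour through $k$ terminals can be found deterministically in time
$2^{O(\sqrt k)}+n^{O(1)}$.
\end{thm}

\begin{proof}
We apply Lemma~\ref{lem:draw} and from then on work only with $H$. Steps 1--3
construct a clustering of the terminals and a reference tree, without knowing
$T$. Steps 4 and 5 show that $T$ can be assembled from parts that have
descriptions of $O(\sqrt k)$ bits. Step 6 is the dynamic program.

\paragraph{Step 1: Splitting a region.}
A \emph{region} is a connected subgraph of $H$ that is a single terminal or a
union of legs. We write $|R|$ for the number of terminals in a region $R$.
Suppose that $r=|R|\ge2$. A \emph{split} of $R$ is a set $D$ of its legs such
that, in the graph formed by the terminals of $R$ and its legs outside $D$,
every component has at most $2r/3$ terminals. These components are regions,
called the \emph{children} of $R$. We compute, in time
$2^{O(k^{1/3}\log k)}$, splits $D_1,\dots,D_k$ satisfying
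\begin{equation}
\label{eq:split}
\frac1k\sum_{j=1}^k|T\cap D_j|=O(r^{17/18}).
\end{equation}

Put $t=\lceil r^{1/3}\rceil$, and let $\mathcal A$ be the family of all stable
sets of at most $t$ legs of $R$. Then $|\mathcal A|\le r^{2t}$. Take any
probability distribution on $\mathcal A$, and let $x_e$ be the probability
that a sample contains the leg $e$. We first find a split $D$ with
\begin{equation}
\label{eq:response}
\sum_{e\in D}x_e\le c\,t^{5/6}
\end{equation}
for an absolute constant $c$. We use the standard passage from few crossings
to small separators~\cite{PSS}.

Draw $\lfloor r^2x_e\rfloor$ close parallel copies of each leg $e$ of $R$.
Form a simple plane graph by placing a vertex at every terminal of $R$, at
every crossing of two copies, and at one further point of each copy.
Lemma~\ref{lem:cross}, applied to two independent samples, shows that there
are $O(r^4t^{5/3})$ crossings. There are at most $r^2t$ copies in all, and at
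most $2r^2$ at any terminal. Give each vertex weight one plus the number of
copies containing it. The squared weights then sum to $O(r^4t^{5/3})$. Extend
the graph to a simple triangulation, adding a vertex of weight one if there
are only two. Lemma~\ref{lem:tree} and the second fact preceding it give a
cycle of weight $O(r^2t^{5/6})$ with at most $2r/3$ terminals strictly on each
side.

Let $D$ consist of the legs that have no copy avoiding this cycle. If two legs
outside $D$ meet, then so do their copies that avoid the cycle, and these
copies lie on the same side. A terminal on the cycle loses all its legs. Hence
$D$ is a split. Moreover,
\[
\sum_{e\in D}x_e\le r^{-2}\sum_{e\in D}\bigl(\lfloor r^2x_e\rfloor+1\bigr)
=O(t^{5/6}),
\]
which is \eqref{eq:response}.

We now use iterative reweighting, as in~\cite{CW}. Give each $A\in\mathcal A$
mass one. In round $j=1,\dots,k$, find a split $D_j$ satisfying
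\eqref{eq:response} for the distribution proportional to the masses, and
multiply the mass of each $A$ by $1+|A\cap D_j|/t$. The total mass grows by a
factor of at most $1+ct^{-1/6}$ in each round. Since $1+y\ge2^y$ for
$0\le y\le1$, every $A\in\mathcal A$ satisfies
\[
2^{\sum_j|A\cap D_j|/t}\le r^{2t}\exp(ckt^{-1/6}).
\]
Taking logarithms and using $k\ge r$ gives
\[
\frac1k\sum_j|A\cap D_j|=O\Bigl(\frac{t^2\log r}{k}+t^{5/6}\Bigr)=O(t^{5/6}).
\]
At most $r$ legs of $T$ lie in $R$, so they can be partitioned into
$\lceil r/t\rceil$ members of $\mathcal A$. Summing over these members proves
\eqref{eq:split}. The computation takes time $|\mathcal A|\,k^{O(1)}$ once
$\mathcal A$ has been listed, which takes time $r^{2t}k^{O(1)}$.

\paragraph{Step 2: A hierarchy of regions.}
Start with the region $H$ and split repeatedly until only single terminals
remain. At depth $i$, use the split $D_{j_i}$ in every region, where
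$j_0,j_1,\ldots\in\{1,\dots,k\}$. The depth is $O(\log k)$, so this defines
$k^{O(\log k)}$ \emph{hierarchies}. All of them can be computed in time
$2^{O(k^{1/3}\log k)}$.

Two regions of a hierarchy are either nested or disjoint. The sizes of the
regions containing a given terminal grow by a factor of at least $3/2$ from
each to the next. Each leg $e$ belongs to the split of exactly one region,
denoted $\home(e)$. For a terminal $u$, let $\home(u)$ be the region $\{u\}$.

Choose the indices $j_i$ independently and uniformly. The regions at depth $i$
are determined by the earlier indices, so \eqref{eq:split} gives
\[
\mathbb E\sum_{e\in T}\log^2|\home(e)|
=O\Bigl(\mathbb E\sum_R|R|^{17/18}\log^2|R|\Bigr).
\]
In every hierarchy, the sum on the right equals
$\sum_{u\in K}\sum_{R\ni u}|R|^{-1/18}\log^2|R|$. This is $O(k)$ because the
sizes grow geometrically. Some hierarchy therefore satisfies
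\begin{equation}
\label{eq:local}
\sum_{e\in T}\log^2|\home(e)|=O(k).
\end{equation}
The algorithm tries every hierarchy. For the analysis we fix one satisfying
\eqref{eq:local}, and ``region'' now means a region of this hierarchy.

\paragraph{Step 3: A reference tree.}
We draw a spanning tree on $K$ that will tell us which terminals a closed
curve encloses. Working from small regions to large ones, extend the forests
of the children of each region $R$ to a spanning forest of $R$ with exactly
one terminal in each tree. This is possible because $R$ is connected. Direct
the final forest towards the terminals. It has the following property:
\begin{equation}
\label{eq:forest}
\text{the forest path from any vertex of a region stays in that region.}
\end{equation}

Group the vertices of $R$ according to the child in which their forest paths
end. As $R$ is connected, we can choose edges of $R$, one fewer than the
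number of children, that connect these groups. For each chosen edge, leave its
midpoint in both directions and follow the forest to two terminals. We call
the resulting path a \emph{tie}, with \emph{home} $R$. By induction over the
regions, the ties form a spanning tree on $K$. Let $\deg(u)$ be the number of
ties ending at $u$.

Draw each half of a tie just to the left of the directed edges it follows.
Halves that merge never separate again, so they can run side by side, and the
ties then meet only at terminals. A tie crosses one leg at its midpoint. Near
each inner vertex of its path it crosses each of the two legs there at most
once, and it does not cross a leg that it follows straight through the vertex.
It crosses legs nowhere else. We record three properties.

\begin{enumerate}
\item[(i)] \emph{If the half of a tie that ends at $u$ crosses a leg $e$, then
$u\in\home(e)$.} Indeed, $e$ contains a vertex whose forest path ends at $u$,
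and \eqref{eq:forest} applies.

\item[(ii)] \emph{Let $\chi(e)$ count the crossings of ties with the leg $e$.
If $R=\home(e)$, then $\chi(e)\le2|R|^2\sum_{u\in R}\deg(u)$.} By (i), only
ties with an end in $R$ cross $e$. Once a half has reached a vertex of $R$ it
stays in $R$, and after that vertex it can cross $e$ only near a crossing of
$e$ with another leg of $R$. By Lemma~\ref{lem:draw}(c), one tie therefore
crosses $e$ at most $|R|^2+3\le2|R|^2$ times.

\item[(iii)] \emph{The sum of $\log^2|\home(g)|$ over all ties $g$ is $O(k)$.}
For $1\le y<k$, let $m$ be the number of maximal regions with at most $y$
terminals. Exactly $m-1$ ties have a home of size greater than $y$. The
oriented cycle $T$ leaves each of these $m$ terminal sets, so at least $m$ of
its legs have a home of size greater than $y$. As this holds for every $y$,
the claim follows from \eqref{eq:local}.
\end{enumerate}

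\paragraph{Step 4: A triangulation around $T$.}
We mark $2k$ disjoint \emph{sites} along $T$. The site of a terminal $u$ is a
small closed disc around it. Ties cross the boundary of this disc
$\chi(u)=\deg(u)$ times. The site of a leg of $T$ is a closed subarc that
stops just short of the two discs and has all its crossings with ties in its
interior. We identify each site with its terminal or leg. In their order along
$T$, the sites are the vertices of a $2k$-gon.

List the sites met by a tie from its end $u$ to its end $v$. By (i), the list
consists of a non-empty first part whose homes contain $u$, followed by a
non-empty second part whose homes contain $v$. Call the last site of the first
part the \emph{pivot} of the tie. For a site $\sigma$, consider
$\home(\sigma)$ and the homes of all ties with pivot $\sigma$. Each of them
meets $\home(\sigma)$, so the largest contains all the others. Denote it by
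$\rho(\sigma)$. Then
\begin{equation}
\label{eq:nested}
\rho(\sigma)\text{ and }\rho(\sigma')\text{ are nested}
\end{equation}
whenever $\sigma$ and $\sigma'$ are consecutive along $T$ or along a tie,
because the two regions share a terminal.

Give each site the weight
$w(\sigma)=\lceil\log(|\rho(\sigma)|\,(\chi(\sigma)+2))\rceil$. We claim that
\begin{equation}
\label{eq:weights}
\sum_\sigma w(\sigma)^2=O(k).
\end{equation}
The sum of $\log^2|\rho(\sigma)|$ is $O(k)$ by \eqref{eq:local} and (iii). The
sum of $\log^2(\chi(u)+2)$ over terminals is $O(k)$, since the degrees sum to
$2k-2$. For a leg $e$ with home $R$, property (ii) and the bound
$\log^2(1+y)=O(y)$ give
\[
\log^2(\chi(e)+2)=O\Bigl(\log^2|R|+|R|^{-2}\sum_{u\in R}\deg(u)\Bigr).
\]
The first terms sum to $O(k)$ by \eqref{eq:local}. At most $|R|$ legs of $T$
have home $R$, so the second terms sum to at most
$\sum_u\deg(u)\sum_{R\ni u}1/|R|=O(k)$. This proves \eqref{eq:weights}.

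Outside the terminal discs, $T$ cuts the ties into disjoint \emph{chords},
each lying on one side of $T$ and having both ends on sites. Consider one
side. Ignoring repetitions and chords between equal or consecutive sites, we
obtain non-crossing diagonals of the $2k$-gon, all satisfying
\eqref{eq:nested}. If a cell of this dissection has more than three vertices,
choose a vertex $\sigma$ of the cell with $|\rho(\sigma)|$ smallest. The
regions of its two neighbors in the cell both contain $\rho(\sigma)$, so the
diagonal between these neighbors also satisfies \eqref{eq:nested}. Add this
diagonal and repeat. Doing so on both sides gives a triangulation $\Delta$ on
the sites, in which every edge satisfies \eqref{eq:nested}.

Every edge $\sigma\sigma'$ of $\Delta$ can be represented by an arc from
$\sigma$ to $\sigma'$ that meets no tie. For a side of the polygon, use the
short piece of $T$ between the sites. For a diagonal, consider its side of $T$
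with the terminal discs removed. The chords cut this disc into faces whose
adjacency graph is a tree. The faces touching $\sigma$ form a subtree, and so
do those touching $\sigma'$. If these subtrees were disjoint, some chord with
no end on $\sigma$ or $\sigma'$ would separate the two sites. That chord would
give a diagonal crossing $\sigma\sigma'$, which is impossible. Hence one face
touches both sites, and we draw the arc through that face.

\paragraph{Step 5: Short descriptions of the parts of $T$.}
A \emph{partial tour} is a set of legs that, as a graph on $K$, forms either
disjoint paths or a Hamiltonian cycle. Its \emph{state} consists of the degree
of every terminal and the pairing of the ends of its paths.

By Lemma~\ref{lem:tree} and \eqref{eq:weights}, $\Delta$ has a spanning tree
whose fundamental cycles have weight $O(\sqrt k)$. The remaining edges form a
tree on the $4k-4$ faces of $\Delta$. Root it at a leaf, so that each face has
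at most two children. Assign each leg of $T$ to one face incident with its
site. For a face $f$, let $T_f$ be the partial tour formed by the legs
assigned to $f$ and its descendants. Then $T_f=T$ at the root, and every $T_f$
is the union of the partial tours of its children and at most three legs.

We show that the state of $T_f$ can be recovered in polynomial time from $H$,
the hierarchy, the ties and $O(\sqrt k)$ further bits. This is clear at the
root. For any other face, $f$ and its descendants fill one side, the
\emph{inside}, of a fundamental cycle $Z$. Let $\sigma_1,\dots,\sigma_z$ be
the sites of $Z$ in cyclic order. The description has three parts, and every
integer $y\ge0$ in it is written in a self-delimiting code of $O(\log(y+2))$
bits.

\emph{The sites of $Z$.} We name $\rho(\sigma_1)$ with $O(\log k)$ bits. By
\eqref{eq:nested}, $\rho(\sigma_{i+1})$ is either one of the fewer than
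$2|\rho(\sigma_i)|$ regions contained in $\rho(\sigma_i)$, or is reached from
$\rho(\sigma_i)$ by fewer than $|\rho(\sigma_{i+1})|$ upward steps. It can
therefore be named with $O(w(\sigma_i)+w(\sigma_{i+1}))$ bits. The site
$\sigma_i$ is given by one or two terminals of $\rho(\sigma_i)$, which takes
$O(w(\sigma_i))$ bits. The total is $O(\sqrt k)$.

\emph{The terminals inside $Z$.} Represent the edges of $Z$ by the arcs from
Step~4. Join consecutive arcs along their common site, following the boundary
of the disc if that site is a terminal. This gives a closed curve $\gamma$,
not necessarily simple, that avoids the terminals. It meets ties only at the
sites of $Z$, and at $\sigma_i$ it passes a run of consecutive crossings.
There are at most $(\chi(\sigma_i)+1)^2$ such runs. Thus $O(\sqrt k)$ bits
record every crossing of $\gamma$ with a tie.

Take two terminals not on $Z$. The parity of the number of crossings with
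$\gamma$ is the same for all paths between them in general position, including
paths that avoid the sites of $Z$. Shrink each site to a point, and draw
$\Delta$ with its polygon on $T$ and each diagonal on its own side. Since both
sides of $T$ are discs, $\gamma$ can be deformed into $Z$ without passing over
any site not on $Z$. The parity is therefore even exactly when the two
terminals are on the same side of $Z$. We can compute it along the tree of
ties. One more bit says which side is the inside.

\emph{The ends of the paths.} Let $U$ consist of the terminals on $Z$ and the
ends of the legs on $Z$. This set is already known, and $|U|\le2z$. A terminal
outside $U$ lies on the same side of $Z$ as both of its legs. Its degree in
$T_f$ is thus two if it is inside $Z$ and zero otherwise. Consequently $U$
cuts $T$ into $|U|$ paths, each having all or none of its legs in $T_f$.

The sites of $Z$ cut the polygon into $z$ non-crossing paths, each inside $Z$
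or outside it, where an edge of $Z$ counts as inside. As in~\cite{DPBF}, such
paths can be recorded by balanced brackets, with one string for each side andtwo brackets per site. With the direction of $T$ and of each leg on $Z$, this
gives the cyclic order in which $T$ visits $U$. One bit for each of the $|U|$
paths then determines the degrees on $U$ and the pairing. This part uses
$O(z)=O(\sqrt k)$ bits.

\paragraph{Step 6: The dynamic program.}
For each hierarchy, construct the ties and decode all bit strings of length at
most $C\sqrt k$, where $C$ is the absolute constant from Step~5. Discard
strings that do not describe a state. This produces a list of $2^{O(\sqrt k)}$
states, which includes the state of every $T_f$.

For each listed state, store the shortest partial tour found so far, starting
with only the empty partial tour. In each of $4k$ rounds, form the union,
counting multiplicities, of every choice of at most two stored partial tours
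and at most three legs. Store the union if it is a partial tour with a listed
state and improves the entry for that state.

Whether a union of partial tours is a partial tour, and if so its state,
depends only on the states of its members. By induction from the leaves of the
tree of faces, the entry for the state of each $T_f$ eventually has length at
most that of $T_f$, and $4k$ rounds suffice. At the root we obtain a
Hamiltonian cycle no longer than $T$. By Lemma~\ref{lem:draw}(a) it gives a
shortest tour. Apart from the construction of $H$ and the final expansion of
legs into paths of $G$, the algorithm takes time $2^{O(\sqrt k)}$.
\end{proof}

Warehouse instances often have many picks in the same subaisle. By
\emph{subaisles} we mean edge-disjoint paths of $G$ whose inner vertices are
picks of degree two. The depot is not an inner vertex, which can be arranged
by dividing its subaisle in two.

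\begin{cor}
\label{cor:subaisles}
Suppose that all picks in an undirected planar layout with $n$ vertices are
inner vertices of $s$ subaisles. Then a shortest tour can be found
deterministically in time $2^{O(\sqrt s)}+n^{O(1)}$.
\end{cor}

\begin{proof}
We begin with the preprocessing of~\cite{SHSW,PCC}. In each subaisle with at
least two picks, choose a longest edge between two picks. It divides the picks
into two runs. A shortest tour uses each edge at most twice, and the
multiplicities within a subaisle have equal parity. At most one edge of the
subaisle is unused, since otherwise some pick is cut off from the depot. If
the unused edge lies within a run, double it and delete both copies of the
chosen edge. The result is a tour that is no longer. Hence some shortest tour
uses every edge within every run.

A run with one pick remains a terminal. Consider any other run, with ends
$a,b$ and length $\lambda$. Replace it by an edge $ab$ of length $\lambda$ and
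a parallel path of three edges, each of length $\lambda$. The two inner
vertices of this path replace the picks of the run as terminals. The new graph
is planar and has at most $4s+1$ terminals.

This raises the optimum by exactly $2\lambda$ for each replaced run. In one
direction, replace one traversal of the run by the new path. In the other
direction, the three new edges have multiplicities of equal parity. If these
are odd, the edges cost at least $3\lambda$ and can be replaced by one copy of
$ab$. If they are even, at least two of the edges are used, at a cost of at
least $4\lambda$, and the path can be replaced by two copies of $ab$. In both
cases the tour stays connected with even degrees, and it traverses the run.
Theorem~\ref{thm:main} now applies.
\end{proof}

Under ETH, the order of the exponent in Theorem~\ref{thm:main} and
Corollary~\ref{cor:subaisles} is optimal even for rectangular warehouses. ETH
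excludes a $2^{o(\sqrt k)}$ algorithm for finding a Hamiltonian cycle in a
connected induced subgraph of the square grid with $k$ vertices~\cite{BBKMZ}.
As in the hardness proof of~\cite{PAC}, such a graph gives a picking instance.
Take a warehouse with unit spacing and $O(k^2)$ intersections, and place a
terminal at distance $1/(4k)$ above each vertex of the graph. The distance
between two terminals is at least the rectilinear distance between their
vertices and exceeds it by at most $1/(2k)$. A tour shorter than $k+1$
therefore exists exactly when the graph is Hamiltonian.

\section{Conclusion}

A shortest picker tour in an undirected planar layout can be found in time
$2^{O(\sqrt k)}+n^{O(1)}$, where $k$ counts either the required locations or
the non-empty subaisles. The number of blocks does not enter the exponent, and
under ETH its order cannot be lowered. An exchange between two tours, combined
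with planarity, is enough to list all the states that the dynamic program
needs. The constants in our proof are too large for the algorithm to compete
with existing methods on ordinary warehouses, and finding a practical version
remains open. So does the case of one-way aisles: the exchange in
Lemma~\ref{lem:cross} reverses part of a tour, and the best bound we know for
directed planar layouts is still $2^{O(\sqrt k\log k)}n^{O(1)}$~\cite{MPP}.

\begin{thebibliography}{99}

\bibitem{RR} H.~D. Ratliff and A.~S. Rosenthal.
Order-picking in a rectangular warehouse: a solvable case of the traveling
salesman problem. \emph{Oper. Res.} 31 (1983), 507--521.

\bibitem{RK} K.~J. Roodbergen and R. de Koster.
Routing order pickers in a warehouse with a middle aisle.
\emph{European J. Oper. Res.} 133 (2001), 32--43.

\bibitem{CC} H. Cambazard and N. Catusse.
Fixed-parameter algorithms for rectilinear Steiner tree and rectilinear
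traveling salesman problem in the plane.
\emph{European J. Oper. Res.} 270 (2018), 419--429.

\bibitem{PCC} L. Pansart, N. Catusse and H. Cambazard.
Exact algorithms for the order picking problem.
\emph{Comput. Oper. Res.} 100 (2018), 117--127.

\bibitem{PAC} T. Prunet, N. Absi and D. Cattaruzza.
A note on the complexity of the picker routing problem in multi-block
warehouses and related problems. \emph{Ann. Oper. Res.} 347 (2025), 1595--1605.

\bibitem{RCC} P. Revenant, H. Cambazard and N. Catusse.
A note about a transition of Ratliff and Rosenthal's order picking algorithm
for rectangular warehouses. \emph{Oper. Res. Lett.} 62 (2025), 107325.

\bibitem{D1} G. Dunn, H. Charkhgard, A. Eshragh and E. Stojanovski.
Double traversals in optimal picker routes for warehouses with multiple
blocks. \emph{Oper. Res. Lett.} 65 (2026), 107397.

\bibitem{D2} G. Dunn, E. Stojanovski, B. Lamichhane, H. Charkhgard and
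A. Eshragh. Double traversals in boundary subaisles: implications for
two-block layouts. arXiv:2512.08235 (2025).

\bibitem{D3} G. Dunn, E. Stojanovski, B. Lamichhane, H. Charkhgard and
A. Eshragh. Modified dynamic programming algorithms for order picking in
single-block and two-block rectangular warehouses. arXiv:2601.10952 (2026).

\bibitem{KM} P.~N. Klein and D. Marx.
A subexponential parameterized algorithm for Subset TSP on planar graphs.
\emph{Proc. SODA} (2014), 1812--1830.

\bibitem{MPP} D. Marx, M. Pilipczuk and M. Pilipczuk.
On subexponential parameterized algorithms for Steiner Tree and Directed
Subset TSP on planar graphs. \emph{Proc. FOCS} (2018), 474--484.

\bibitem{DPBF} F. Dorn, E. Penninkx, H.~L. Bodlaender and F.~V. Fomin.
Efficient exact algorithms on planar graphs: exploiting sphere cut
decompositions. \emph{Algorithmica} 58 (2010), 790--810.

\bibitem{BBKK} M. de Berg, H.~L. Bodlaender, S. Kisfaludi-Bak and S. Kolay.
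An ETH-tight exact algorithm for Euclidean TSP.
\emph{SIAM J. Comput.} 52 (2023), 740--760.

\bibitem{ES} P. Erd\H{o}s and G. Szekeres.
A combinatorial problem in geometry. \emph{Compositio Math.} 2 (1935), 463--470.

\bibitem{KST} T. K\H{o}v\'ari, V.~T. S\'os and P. Tur\'an.
On a problem of K. Zarankiewicz. \emph{Colloq. Math.} 3 (1954), 50--57.

\bibitem{LT} R.~J. Lipton and R.~E. Tarjan.
A separator theorem for planar graphs.
\emph{SIAM J. Appl. Math.} 36 (1979), 177--189.

\bibitem{Dj} H.~N. Djidjev.
Partitioning planar graphs with vertex costs: algorithms and applications.
\emph{Algorithmica} 28 (2000), 51--75.

\bibitem{PSS} J. Pach, F. Shahrokhi and M. Szegedy.
Applications of the crossing number. \emph{Algorithmica} 16 (1996), 111--117.

\bibitem{CW} B. Chazelle and E. Welzl.
Quasi-optimal range searching in spaces of finite VC-dimension.
\emph{Discrete Comput. Geom.} 4 (1989), 467--489.

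\bibitem{SHSW} A. Scholz, S. Henn, M. Stuhlmann and G. W\"ascher.
A new mathematical programming formulation for the single-picker routing
problem. \emph{European J. Oper. Res.} 253 (2016), 68--84.

\bibitem{BBKMZ} M. de Berg, H.~L. Bodlaender, S. Kisfaludi-Bak, D. Marx and
T.~C. van der Zanden. A framework for Exponential-Time-Hypothesis-tight
algorithms and lower bounds in geometric intersection graphs.
\emph{SIAM J. Comput.} 49 (2020), 1291--1331.

\end{thebibliography}

\end{document}
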